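# Limit Sets of the Natural Power Method without a Spectral Gap and Their Consequences for Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the iterates of the natural power method accumulate when the rank $r$ splits a complex-conjugate pair of eigenvalues. This happens for an open set of real $n\times n$ matrices, and the spanned subspace then approaches a circle of subspaces. For all $n>r\ge2$ and a residual set of such matrices, we prove that almost every trajectory accumulates at every orthonormal basis of every subspace on this circle. The limit set thus has dimension $1+r(r-1)/2$, against at most $\lceil r/2\rceil$ under QR normalization. For $r\ge3$ the motion is not almost periodic, and no almost periodic observer gain can assign the poles of a single-output reduced model.

## 1. Introduction

Iterative subspace extraction is a basic tool in signal processing and in low-rank control. The *natural power method (NPM)* of Hua et al. (1999) is the iteration

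$$U[k+1]=AU[k]\,(U[k]^\top A^\top AU[k])^{-1/2},\qquad U[0]\in\mathrm{St}(r,n).\tag{1}$$

Tsuzuki and Ohki (2025a) analyzed it for nonsymmetric $A$ and built reduced models and controllers from the basis $U[k]$. When $|\lambda_r[A]|>|\lambda_{r+1}[A]|$, they found that the subspace converges while the basis keeps turning by a fixed orthogonal matrix. Without this gap, they proved convergence to a large invariant set and observed numerically that $U[k]^\top AU[k]$ can oscillate.

The absence of a gap is not exceptional. Each conjugate pair removes the gap at one rank, and small real perturbations do not restore it. A Gaussian matrix has on average about $\sqrt{2n/\pi}$ real eigenvalues (Edelman et al., 1994), so about half of all ranks are affected.

This paper asks whether the basis still moves by a rigid rotation in that case, and which bases it visits. We show that for a Baire-generic matrix it visits all the bases that the motion of the subspace allows. In particular, each column of $U[k]$ accumulates on the whole unit sphere of the dominant $(r+1)$-dimensional subspace.

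Section 2 recalls what is known. Section 3 contains the main theorem and its proof. Section 4 draws consequences for reduced models and pole assignment, and Section 5 lists the remaining questions.

**Notation.** Eigenvalues are ordered by $|\lambda_1[A]|\ge\dots\ge|\lambda_n[A]|$. We write $\mathrm{St}(r,n)=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$, $\mathrm{pol}(Z)=Z(Z^\top Z)^{-1/2}$ and $A_U=U^\top AU$. The vectors $e_i$ form the standard basis, $\dagger$ is the Hermitian conjugate, $R_\alpha$ is the planar rotation by $\alpha$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We put $G=\mathrm{SO}(r)$, $m=\lfloor r/2\rfloor$ and $J=\mathrm{diag}(I_{r-1},-1)$. For a function $y$ on $\mathbb T$, $\langle y\rangle$ is its mean and $\tau_hy=y(\cdot+h)$. A set is *residual* if it contains a countable intersection of dense open sets. A map is *minimal* if all its forward orbits are dense.

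## 2. Previous Work

The closest result is the following.

**Proposition 1** (Tsuzuki and Ohki, 2025a, Section 3.1). *Let $r\le r'<n$ and $|\lambda_{r'}[A]|>|\lambda_{r'+1}[A]|$. Suppose that the spectral projection of $U[0]$ onto the dominant $r'$-dimensional subspace has rank $r$. Then $U[k]$ approaches the set $\mathcal U_{r',r}$ of elements of $\mathrm{St}(r,n)$ with columns in that subspace. If $r'=r$ and $U[0]\in\mathcal U_{r,r}$, then $U[k]=U[0]\,\mathrm{pol}(A_{U[0]})^k$.*

With a gap at $r$, the limiting motion therefore takes place on tori of dimension at most $m$. For $r'>r$, the motion inside $\mathcal U_{r',r}$ is left undescribed. The corresponding analysis of the Oja flow also sets the rotation of the basis aside (Tsuzuki and Ohki, 2025b, Remark 11), and the tracking results of Ohki (2026) assume a gap.

The motion of the subspace is classical. Conjugate pairs produce invariant tori in Grassmann and flag manifolds (Ammar and Martin, 1986; Shayman, 1986). Under QR normalization the flag determines the basis up to signs, so generic limit sets have dimension at most $\lceil r/2\rceil$. This reasoning fails for (1), because $\mathrm{pol}(A\,\mathrm{pol}(AU))$ generally differs from $\mathrm{pol}(A^2U)$.

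We shall reduce (1) to a skew product $(\theta,Q)\mapsto(\theta+\alpha,W(\theta)Q)$. Ergodic and minimal maps of this type were obtained by Nerurkar (1988), Eliasson (2002) and Karaliolios (2014, 2024). Those works perturb $W$ in an infinite-dimensional function space. They do not apply here, since only the finitely many entries of $A$ can be varied.

Our proof uses periodic approximation (Anosov and Katok, 1970), the noncrossing principle (von Neumann and Wigner, 1929), optimally truncated averaging (Neishtadt, 1984), and Arnold's idea of making a rotation angle complex (Arnold, 1983). The main work is to prove that the NPM has the nondegeneracy these methods need.

## 3. Limit Set Analysis for the NPM

### 3.1 Reduction and Main Result

Fix $n>r\ge2$. Let $\mathcal S_r$ be the open set of real $n\times n$ matrices with

$$|\lambda_{r-1}|>|\lambda_r|=|\lambda_{r+1}|>|\lambda_{r+2}|,\qquad\lambda_r\notin\mathbb R,$$

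where the last inequality is omitted if $n=r+1$. Outside a closed null set, every real matrix either has a gap at $r$ or belongs to $\mathcal S_r$.

For $A\in\mathcal S_r$, choose $Y\in\mathrm{St}(r+1,n)$ spanning the dominant $(r+1)$-dimensional subspace, with its first $r-1$ columns $Y_1$ spanning the dominant $(r-1)$-dimensional subspace. Then

$$Y^\top AY=\begin{bmatrix}M&D\\0&\rho SR_\alpha S^{-1}\end{bmatrix},\qquad S=S^\top>0,\quad\det S=1.$$

Replacing $(\rho,\alpha)$ by $(-\rho,\alpha+\pi)$ if necessary, we arrange that $\rho\det M>0$. Let $\Xi$ be the set of all $\xi=(M,D,S,\rho)$ with $\rho\det M>0$, with no ordering of eigenvalues imposed. It has two connected components.

Put $u(\theta)=[\cos\theta,\sin\theta]^\top$ and

$$v(\theta)=\frac{Su(\theta)}{\|Su(\theta)\|},\qquad\eta(\theta)=\rho\,\frac{\|Su(\theta+\alpha)\|}{\|Su(\theta)\|},$$

$$E(\theta)=Y\begin{bmatrix}I_{r-1}&0\\0&v(\theta)\end{bmatrix},\qquad Z(\theta)=\begin{bmatrix}M&Dv(\theta)\\0&\eta(\theta)\end{bmatrix}.$$

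Define $W(\theta)=\mathrm{pol}(Z(\theta))\in G$ and $W_\ell(\theta)=W(\theta+(\ell-1)\alpha)\cdots W(\theta)$. We write $W_\ell(\theta;\alpha,\xi)$ when the parameters matter. These functions are real-analytic, and

$$E(\theta+\pi)=E(\theta)J,\qquad W(\theta+\pi)=JW(\theta)J.\tag{2}$$

Hence $(\theta,Q)\mapsto E(\theta)Q$ identifies $\mathbb T\times G$ with

$$\mathcal F[A]=\{U\in\mathrm{St}(r,n)\mid\operatorname{im}Y_1\subset\operatorname{im}U\subset\operatorname{im}Y\}.$$

Let $P_1$ and $P_2$ be the spectral projections for $\lambda_1,\dots,\lambda_{r-1}$ and for $\lambda_r,\lambda_{r+1}$. The set

$$\mathcal V[A]=\{U\in\mathrm{St}(r,n)\mid\operatorname{rank}P_1U=r-1,\ \operatorname{rank}(P_1+P_2)U=r\}$$

is open and has full measure.

**Lemma 2.** *On $\mathcal F[A]$, the NPM is the map*

$$(\theta,Q)\mapsto(\theta+\alpha,\,W(\theta)Q).\tag{3}$$

*For every $U[0]\in\mathcal V[A]$, there is a solution $\bar U[k]$ of (1) in $\mathcal F[A]$ such that $U[k]-\bar U[k]\to0$ exponentially.*

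*Proof.* The first claim follows from $AE(\theta)=E(\theta+\alpha)Z(\theta)$.

The image of $U[0]$ has a basis $[Y_1+X,\,x]$ with $P_1X=0$, $P_1x=0$ and $P_2x\neq0$. For some $\gamma<1$,

$$A^k(Y_1+X)M^{-k}=Y_1+O(\gamma^k),\qquad\rho^{-k}A^kx=\rho^{-k}A^kP_2x+O(\gamma^k).$$

Thus $U[k]=E(\theta_0+k\alpha)Q_k+O(\gamma^k)$ for some $\theta_0$ and orthogonal matrices $Q_k$. The map (1) is Lipschitz near $\mathcal F[A]$, so $Q_{k+1}=W(\theta_0+k\alpha)Q_k+O(\gamma^k)$. Therefore $W_k(\theta_0)^{-1}Q_k$ converges exponentially to some $Q_\infty$. Take $\bar U[0]=E(\theta_0)Q_\infty$. ∎

We can now state the main result.

**Theorem 3.** *For all $n>r\ge2$, there is a residual set $\mathcal S_r^*\subset\mathcal S_r$ such that the NPM is minimal on $\mathcal F[A]$ for every $A\in\mathcal S_r^*$. Consequently, for these $A$ and every $U[0]\in\mathcal V[A]$, the set of accumulation points of $U[k]$ is exactly $\mathcal F[A]$.*

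The proof studies the product $W_q$ over one period when $\alpha/2\pi$ is rational. This product typically generates a maximal torus, and its eigenangles can be kept from colliding (Section 3.2). A small change of $\xi$ nevertheless drives them through near-collisions (Section 3.3). The eigenvectors must then be exchanged continuously, and no proper subgroup of $G$ accommodates all these exchanges (Section 3.4).

For $r\ge3$ we use the following standard facts (Bröcker and tom Dieck, 1985, Chapters IV and V). Let $\tilde G=\mathrm{Spin}(r)$. Let $T$ be its maximal torus whose Lie algebra $\mathfrak t$ has as coordinates the rotation angles $\varphi_1,\dots,\varphi_m$ in the planes $(e_{2i-1},e_{2i})$. Put $\mathfrak m=\mathfrak t^\perp$.

The roots are $\pm\varphi_i\pm\varphi_j$ with $i\ne j$, together with $\pm\varphi_i$ when $r$ is odd. The *walls*, on which some root lies in $2\pi\mathbb Z$, cut $\mathfrak t$ into *alcoves*. An element of $\tilde G$ or $G$ is *regular* if it is conjugate to $e^\varphi$ with $\varphi$ on no wall. For a fixed alcove $\mathfrak A$, the map

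$$\tilde G/T\times\mathfrak A\to\tilde G,\qquad(gT,\varphi)\mapsto ge^\varphi g^{-1},\tag{4}$$

is an analytic diffeomorphism onto the regular elements. We denote the first component of its inverse by $\kappa$.

### 3.2 Products along Finite Orbits

**Lemma 4.** *Fix $\theta$, $\alpha$ and $\ell\ge1$ such that $\sin j\alpha\ne0$ for $0<j<\ell$.*

1. *For each $g\in G$ and almost every $\xi\in\Xi$, the powers of $gW_\ell(\theta)$ are dense in a maximal torus of $G$.*
2. *If $r\ge3$, the analytic set $\mathcal Z=\{\xi\in\Xi\mid W_\ell(\theta)\text{ is not regular}\}$ has codimension at least two.*

*Proof.* Write $\theta_j=\theta+j\alpha$ and $\mathbf W(\xi)=(W(\theta_0),\dots,W(\theta_{\ell-1}))$.

*Step 1: isolating one factor.* Let $\mathcal R$ be a polynomial on $G^\ell$ with $\mathcal R(X,I,\dots,I)\neq0$ for some $X\in G$. We claim that $\mathcal R(\mathbf W(\xi))\ne0$ for almost every $\xi$.

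A matrix with nonnegative determinant and rank at least $r-1$ factors uniquely as $XP$ with $X\in G$ and $P\ge0$. The factor $X$ extends analytically to a neighborhood, because $\Omega\mapsto\Omega P+P\Omega$ is invertible on skew matrices. Hence $\mathbf W$ extends analytically near each parameter with $\rho=0$ at which all $[M,Dv(\theta_j)]$ have full row rank. Such a parameter exists with $M=\mathrm{diag}(I_{r-2},0)$, and it lies in the closure of both components of $\Xi$. If the claim fails, then $\mathcal R\circ\mathbf W$ vanishes on all of $\Xi$, and hence whenever $\rho=0$ and $M=M^\top>0$.

Consider the open set of $X\in G$ whose leading $(r-1)\times(r-1)$ block $X_{11}$ has distinct positive eigenvalues. It is nonempty. Indeed, for a product of rotations in the planes $(e_1,e_r),\dots,(e_{r-1},e_r)$, the block $X_{11}$ is triangular and has the cosines of the angles on its diagonal.

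For such an $X$, choose a real $V$ with $V^{-1}X_{11}V$ diagonal, and set

$$\Sigma=V^{-\top}V^{-1},\qquad M=\Sigma X_{11}>0,\qquad D=\Sigma X_{12}\,u(\theta)^\top,\qquad\rho=0.$$

Let $S$ have $u(\theta)$ as an eigenvector with eigenvalue $\delta\to0$. Then $Z(\theta_0)=\mathrm{diag}(\Sigma,0)X$, while $Z(\theta_j)\to\mathrm{diag}(M,0)$ for $0<j<\ell$. Thus $\mathbf W\to(X,I,\dots,I)$. So $\mathcal R(X,I,\dots,I)$ vanishes on an open subset of $G$, and hence on $G$. This contradiction proves the claim.

Each nontrivial integer relation modulo $2\pi$ among the rotation angles of an element of $G$ forces a nonzero polynomial class function to vanish. The claim and Kronecker's theorem therefore give part 1.

*Step 2: a resultant.* Let $r\ge3$ and $\mu_i=\lceil r/2\rceil-i$. No root vanishes at $\mu\in\mathfrak t$. The circle $g_z=\exp(t\mu)$, $z=e^{\mathrm it}$, lies in the stabilizer $\mathrm{SO}(r-1)$ of $e_r$, and it extends to $z\in\mathbb C\setminus\{0\}$. Let $\Delta=\prod_\beta(1-e^{\mathrm i\beta})$, with the product over all roots, viewed as a polynomial class function. For $(X_0,\dots,X_{\ell-1})\in G^\ell$, put

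$$X(z)=g_zX_{\ell-1}\cdots g_zX_0.$$

Let $\nu_+$ be the sum of the roots that are positive at $\mu$, and let $d_0=\nu_+(\mu)$. Every other exponent $\nu$ of $\Delta$ has $\nu(\mu)<d_0$. Hence $\pm\Delta$ is the irreducible character with highest weight $\nu_+$, plus a combination of characters whose weights all satisfy $\nu(\mu)<d_0$.

It follows that $z^{\ell d_0}\Delta(X(z))$ is a polynomial of degree at most $2\ell d_0$. Its extreme coefficients are $\pm\prod_jf(X_j)$ and the complex conjugate, where $f$ is the diagonal matrix coefficient of a unit highest weight vector. Explicitly, $f(X)$ is a product of powers of the minors

$$\det(F_i^\dagger XF_i),\qquad F_i=\tfrac1{\sqrt2}[e_1-\mathrm ie_2,\ \dots,\ e_{2i-1}-\mathrm ie_{2i}],\qquad i<r/2.\tag{5}$$

The elements of $\mathrm{SO}(r,\mathbb C)$ whose centralizer has dimension greater than $m$ form a closed algebraic set $\mathcal I$ of codimension three (Steinberg, 1965, Theorem 1.3). The function $\Delta$ vanishes on $\mathcal I$, and $\mathcal I\cap G$ is the set of nonregular elements. Since $G$ is Zariski dense, we can choose $X\in G$ with $f(X)\neq0$ and $g_z^\ell X\notin\mathcal I$ for all $z\ne0$.

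Choose a polynomial $\chi$ that vanishes on $\mathcal I$ but at none of the finitely many points $g_z^\ell X$ where $\Delta=0$. Let $\mathcal R$ be the resultant in $z$ of $z^{\ell d_0}\Delta(X(z))$ and $z^{d_1}\chi(X(z))$, with $d_1$ large. Then $\mathcal R(X,I,\dots,I)\neq0$, while $\mathcal R$ vanishes whenever the curve $X(z)$ meets $\mathcal I$.

The group $\mathrm{SO}(r-1)$ acts on $\Xi$ by $g\xi=(gM,gD,S,\rho)$, and this replaces each $W(\theta_j)$ by $gW(\theta_j)$. By Step 1, the set of $\xi$ whose circle $\{g_z\xi\mid|z|=1\}$ meets $\mathcal Z$ is null.

*Step 3: excluding hypersurfaces.* Suppose that $\mathcal Z$ contains a piece of hypersurface $\mathcal H$. The circles of Step 2 are tangent to $\mathcal H$, since otherwise those meeting $\mathcal H$ would fill an open set.

The substitution $(M,D)\mapsto(gMg^\top,gD)$ conjugates every $W(\theta_j)$ and so preserves $\mathcal Z$. Hence the tangency holds for all conjugates of $g_z$ in $\mathrm{SO}(r-1)$. Their generators span $\mathfrak{so}(r-1)$; for $r=5$, note that $\mu=(2,1)$ lies in neither simple ideal of $\mathfrak{so}(4)$. By analyticity, the whole $\mathrm{SO}(r-1)$-orbit of each $\xi\in\mathcal H$ lies in $\mathcal Z$.

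The condition $Dv(\theta_j)=0$ has codimension $r-1\ge2$. We can thus take $\xi\in\mathcal H$ with $Dv(\theta_j)\ne0$ for all $j$. Then $W(\theta_j)e_r\neq-e_r$, because otherwise the symmetry of $W^\top Z$ would force $Dv(\theta_j)=0$.

For each $j$, some $g\in\mathrm{SO}(r-1)$ therefore makes $gW(\theta_j)$ a rotation by an angle $\vartheta\in[0,\pi)$ in a plane $(x,e_r)$, where $x\perp e_r$ is a unit vector. Its minors (5) equal $1-(1-\cos\vartheta)\|F_i^\dagger x\|^2$. They are positive because $\|F_i^\dagger x\|^2\le1/2$.

Thus none of the analytic functions $g\mapsto f(gW(\theta_j))$ vanishes identically, and a single $g$ makes all of them nonzero. For $X_j=gW(\theta_j)$ we then have $\Delta(X(z))\not\equiv0$. So the orbit of $\xi$ leaves $\mathcal Z$, a contradiction. ∎

### 3.3 Slow Rotation near a Rational Angle

Call $\alpha=2\pi p/q$ *admissible*, with period $q$, if $q\ge3$ is odd and $\gcd(p,q)=1$. Lemma 4 then applies with $\ell=q$. In the rest of this subsection, $r\ge3$.

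Call $(\alpha_0,\xi_0)$ *good* if $\alpha_0$ is admissible and $W_q(\theta;\alpha_0,\xi_0)$ is regular for every $\theta$. By Lemma 4, the nonregular pairs $(\theta,\xi)$ form an analytic set of codimension at least two, so its projection to $\Xi$ is null. Good parameters are therefore dense.

The loop $W(\cdot)$ becomes constant as $D\to0$. It therefore lifts to a loop $\tilde W$ in $\tilde G$, which is unique up to sign and can be chosen locally analytic in the parameters. If $r$ is odd and $\rho<0$, then (2) lifts to

$$\tilde W(\theta+\pi)=-\tilde J\,\tilde W(\theta)\,\tilde J^{-1},\tag{6}$$

where $\tilde J$ is a lift of $-J$. By connectedness, it suffices to check the sign at $D=0$ and $M=\mathrm{diag}(I_{r-2},-1)$. There $\tilde W=e^{\pi\Omega}$, where $\Omega$ generates the rotations of the plane $(e_{r-1},e_r)$. The sign follows from $J\Omega J=-\Omega$ and $e^{2\pi\Omega}=-1$ in $\tilde G$.

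Fix a good $(\alpha_0,\xi_0)$ and a small ball $\mathcal N$ around $\xi_0$. Principal $T$-bundles over a circle are trivial. Hence (4) gives analytic maps $b:\mathbb T\times\mathcal N\to\tilde G$ and $\phi:\mathbb T\times\mathcal N\to\mathfrak A$ with

$$\tilde W_q(\theta;\alpha_0,\xi)=b(\theta)e^{\phi(\theta)}b(\theta)^{-1}.$$

We often suppress $\xi$. For small $h\in\mathbb C$ and small $y,y'\in\mathfrak m_{\mathbb C}$, define $\Phi\in\mathfrak t_{\mathbb C}$ near $\phi(\theta)$ and $\Theta\in\mathfrak m_{\mathbb C}$ near $0$ by

$$e^{-y'}b(\theta+h)^{-1}\,\tilde W_q(\theta;\alpha_0+h/q,\xi)\,b(\theta)e^{y}=e^\Phi e^\Theta.\tag{7}$$

Both are holomorphic in all arguments, and

$$\Theta=y-\mathrm{Ad}(e^{-\phi})y'+O(|h|+|y|^2+|y'|^2).\tag{8}$$

For a function $y(\theta)$, we write $\Phi[y]$ and $\Theta[y]$ for the values at $y'=\tau_hy$.

**Lemma 5.** *There are $c,\sigma>0$ and functions $y_K(\theta,h,\xi)$, $K\ge1$, with values in $\mathfrak m$ for real arguments, that have the following properties. For $|\operatorname{Im}\theta|<\sigma$, $|h|<c/K$ and $\xi$ in a fixed complex neighborhood of $\mathcal N$, the functions $y_K$ and $\tau_hy_K$ are holomorphic and $O(|h|)$, and*

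$$\Theta[y_K]=O\big(|h|\,(K|h|/2c)^K\big),$$

*with constants independent of $K$. The Taylor series of $\langle\Phi[y_K]\rangle$ in $h$ begins with $\sum_{i\le K}\psi_i(\xi)h^i$, where the analytic maps $\psi_i:\mathcal N\to\mathfrak t$ do not depend on $K$.*

*Proof.* By regularity, $I-\mathrm{Ad}(e^{-\phi})$ is invertible on $\mathfrak m_{\mathbb C}$. By (8) and the implicit function theorem, $\Theta=0$ is locally equivalent to $y=\Gamma(\theta,h,y'-y)$. Here $\Gamma$ is holomorphic on a strip $|\operatorname{Im}\theta|\le2\sigma$, and $\Gamma(\theta,0,0)=0$.

Set $y_0=0$ and $y_{k+1}=\Gamma(\theta,h,\tau_hy_k-y_k)$ for $k\le K$, narrowing the strip by $\sigma/(K+1)$ at each step. By Cauchy's estimate, $\tau_h-I$ has norm at most $4K|h|/\sigma$ from one strip to the next. For small $c$, induction gives

$$y_{k+1}-y_k=O\big(|h|(K|h|/2c)^k\big),$$

and all arguments stay in the domain of $\Gamma$. The function $\Theta$ vanishes at $(y,y')=(y_{K+1},\,y_{K+1}+\tau_hy_K-y_K)$, which gives the residual bound. The last claim follows from $y_{K+1}-y_K=O(h^{K+1})$. ∎

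Regard the characters of $T$ as linear forms on $\mathfrak t$. Let $\Lambda$ be the group of characters $\nu$ for which every $\nu(\psi_i)$ is constant on $\mathcal N$, and let $T_\Lambda\subset T$ be the subtorus annihilated by $\Lambda$. Put $m_0=m$ if $r$ is odd and $\rho>0$, and $m_0=m-1$ otherwise.

**Lemma 6.** $\dim T_\Lambda\ge m_0$.

The maps $\psi_i$ are defined only locally, so they cannot simply be continued to the solvable case $D=0$. A complex shift $h$ gives an eigenvalue problem that can be continued.

*Proof.* Let $d=\operatorname{Im}h/|h|$ and

$$\mathcal D=\{h\mid0<|h|<h_0,\ d>|h|^{1/8}\},$$

with $h_0$ small. Let $H^1$ be the Sobolev space on $\mathbb T$, and let $\tau_h$ act by the Fourier multipliers $e^{\mathrm ikh}$. Give $\mathcal X=\{y\in H^1\mid\tau_hy\in H^1\}$ the graph norm. This is an algebra, with bounds uniform in $h$, and $\tau_h$ is multiplicative on it.

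*Step 1: a linear estimate.* The map $\tau_h+1:\mathcal X\to H^1$ is an isomorphism. As an operator on $H^1$, its inverse differs by a compact operator from the projection $P_+$ onto the positive modes. For a smooth invertible matrix function $a$, we thus have

$$(\tau_h-a)(\tau_h+1)^{-1}=(I-P_+)-aP_++\text{compact}.$$

Since $[a,P_+]$ is compact, $\tau_h-a:\mathcal X\to H^1$ is Fredholm. Its index is zero if $a$ is homotopic to a constant.

Now take $a=e^{\mathrm i\beta(\phi)}$ for a root $\beta$. Its range lies in a closed arc of the unit circle that avoids $1$. Each multiplier $e^{\mathrm ikh}$ has distance at least $2c_1d$ from this arc, for some $c_1>0$. Indeed, it is close to $1$ when $|kh|$ is small, and $|\log|e^{\mathrm ikh}||=|kh|\,d$ in general.

Let $\zeta$ run over the contour at distance $c_1d$ from the arc, and put $f_\zeta=(\zeta-a)^{-1}$. The resolvent $(\tau_h-\zeta)^{-1}:H^1\to\mathcal X$ has norm $O(d^{-1})$. Also $f_\zeta=O(d^{-1})$ on a strip of width proportional to $d$. Since $|h|\ll d$, Cauchy's estimates give

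$$\|f_\zeta\|_{C^1}=O(d^{-2}),\qquad\|\tau_hf_\zeta-f_\zeta\|_{C^1}=O(|h|d^{-3}).$$

Integrate the operator identity

$$(\tau_h-a)f_\zeta(\tau_h-\zeta)^{-1}=f_\zeta+(\tau_h-\zeta)^{-1}+\big(f_\zeta(\cdot+h)-f_\zeta\big)\tau_h(\tau_h-\zeta)^{-1}$$

against $d\zeta/2\pi\mathrm i$. The right side becomes $I+O(|h|d^{-4})=I+O(|h|^{1/2})$. Hence $\tau_h-a$ has a right inverse of norm $O(d^{-3})$, and it is invertible because its index is zero. Applying this on each root space, we see that $\tau_h-\mathrm{Ad}(e^\phi)$ has an inverse of norm $O(|h|^{-3/8})$ on $\mathfrak m_{\mathbb C}$-valued functions.

*Step 2: an exact solution.* Consider the map

$$y\mapsto y+(\tau_h-\mathrm{Ad}(e^\phi))^{-1}\mathrm{Ad}(e^\phi)\,\Theta[y]$$

on the ball of radius $|h|^{1/2}$ in $\mathcal X$. By (8), its Lipschitz constant is $O(|h|^{1/8})$ and its value at $0$ is $O(|h|^{5/8})$. It therefore has a unique fixed point $y_*$, and $\Theta[y_*]=0$.

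In the unknown $(\tau_h+1)y\in H^1$, the successive approximations are holomorphic in $h$. Hence $\psi_*(h,\xi)=\langle\Phi[y_*]\rangle$ is holomorphic on $\mathcal D$. For $K=\lfloor c/(2|h|)\rfloor$, the function $y_K$ lies in the same ball, and Lemma 5 gives

$$\psi_*-\langle\Phi[y_K]\rangle=O(4^{-K}).$$

*Step 3: formal relations are exact.* Let $\nu\in\Lambda$ and $\xi,\xi'\in\mathcal N$. The difference between the values of $\nu\langle\Phi[y_K]\rangle$ at $\xi$ and $\xi'$ is bounded on $|h|<c/K$, uniformly in $K$, and vanishes to order $K+1$ at $0$. By the Schwarz lemma, it is $O(2^{-K})$ for $|h|\le c/(2K)$. Hence, for some $c_2>0$,

$$\nu\big(\psi_*(h,\xi)-\psi_*(h,\xi')\big)=O(e^{-c_2/|h|})\quad\text{on }\mathcal D.$$

For large $c_3$, the substitution $h=\mathrm i/(s+c_3(1+s)^{7/8})$ maps the half-plane $\operatorname{Re}s\ge0$ into $\mathcal D$. A function that is holomorphic on this half-plane and decays exponentially in $|s|$ vanishes identically (Titchmarsh, 1939, §5.8). Therefore $\nu(\psi_*(h,\xi))$ is independent of $\xi\in\mathcal N$ for all $h$ in the image of the half-plane.

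*Step 4: continuation to $D=0$.* Let $\epsilon=\operatorname{sgn}\rho$. For $Q\in\mathrm O(r-1)$ with $\det Q=\epsilon$, the parameter $\xi_Q=(Q,0,I_2,\epsilon)$ gives the constant loop $W_Q=\mathrm{diag}(Q,\epsilon)$. Take a connected, relatively compact open set $\Xi'\subset\Xi$ containing $\mathcal N$ and all $\xi_Q$. Fix $h$ as in Step 3, so small that $W_q(\theta;\alpha_0+h/q,\xi)$ is defined for all $\xi\in\Xi'$.

For a representation $\Pi$ of $G$ and $\lambda\ne0$, consider the equation

$$\Pi(W_q)\,x=\lambda\,\tau_hx,\qquad x\in\mathcal X.\tag{9}$$

By Step 1, this is a Fredholm problem depending analytically on $\xi\in\Xi'$. The set where it has at least a given number of independent solutions is locally the zero set of finitely many analytic minors. A lower bound for this number on $\mathcal N$ therefore holds on all of $\Xi'$.

The elements of $2\Lambda$ descend to the maximal torus of $G$, so each is a weight of some $\Pi$. Let $x_\nu$ be a weight vector with weight $\nu\in2\Lambda$. Since $\operatorname{Im}h>0$, the equation $\tau_hg-g=\nu(\Phi[y_*]-\psi_*)$ has a scalar solution $g\in\mathcal X$. By (7), the function $x=e^{\mathrm ig}\Pi(be^{y_*})x_\nu$ solves (9) with $\lambda=\lambda_\nu:=e^{\mathrm i\nu(\psi_*)}$.

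By Step 3, $\lambda_\nu$ does not depend on $\xi\in\mathcal N$. So (9) also has a nonzero solution with $\lambda=\lambda_\nu$ at $\xi_Q$. Taking $Q$ diagonal and expanding in Fourier series gives $\lambda_\nu\in\pm e^{\mathrm ih\mathbb Z}$.

For $\nu\in4\Lambda$ we thus have $\lambda_\nu=e^{\mathrm ikh}$ for some integer $k$, and $e^{\mathrm ik\theta}x$ solves (9) with $\lambda=1$. Independent weight vectors give independent solutions. At $\xi_Q$, the solutions with $\lambda=1$ are the constant vectors fixed by $\Pi(W_Q^q)$. Hence, counting multiplicities,

$$\#\{\text{weights of }\Pi\text{ in }4\Lambda\}\le\dim\ker(\Pi(W_Q^q)-I).$$

Let $T'\subset G$ be the annihilator of $4\Lambda$, and let $T''$ be the closed group generated by $W_Q^q$. For $\Pi=(\mathbb C^r)^{\otimes2k}$, the last inequality reads

$$\int_{T'}(\operatorname{tr}t)^{2k}\,dt\le\int_{T''}(\operatorname{tr}t)^{2k}\,dt.$$

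On either group, $|\operatorname{tr}t|$ attains its maximum $r$ only at $\pm I$, and these maxima are nondegenerate. By Laplace's method, the two sides have exact orders $r^{2k}k^{-\dim T'/2}$ and $r^{2k}k^{-\dim T''/2}$. Hence $\dim T_\Lambda=\dim T'\ge\dim T''$. For generic $Q$ we have $\dim T''=m_0$. ∎

**Lemma 7.** *There are admissible angles $\alpha_j\to\alpha_0$ with periods $q_j$, maps $t_j:\mathcal N\to T$, and an affine subspace $\mathfrak c\subset\mathfrak t$ with the following properties.*

1. *$\tilde W_{q_j}(\theta;\alpha_j,\xi)=b(\theta,\xi)\,t_j(\xi)\,b(\theta,\xi)^{-1}+o(1)$, uniformly on $\mathbb T\times\mathcal N$.*
2. *Each point of $\exp\mathfrak c$ is the limit of $t_j(\xi_j)$ for some $\xi_j\in\mathcal N$.*
3. *If $m_0=m$, then $\mathfrak c=\mathfrak t$. Otherwise, after renumbering the coordinates, $\mathfrak c=\{\varphi_m=\varphi^0\}$. Here $\varphi^0$ is a multiple of $\pi$, and it is an odd multiple if $r$ is odd.*

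*Proof.* For fixed $K$ and real $h$, all factors in (7) with $y=y_K$ lie in the compact group $\tilde G$. Multiplying $N$ such identities gives

$$\tilde W_{qN}(\theta;\alpha_0+h/q,\xi)=b(\theta+Nh)\exp\Big(\sum_{k=0}^{N-1}\Phi[y_K](\theta+kh)\Big)b(\theta)^{-1}+O(|h|+N|h|^{K+1}).\tag{10}$$

Choose $K$ so large that $\psi_0,\dots,\psi_{K-1}$ already determine $\Lambda$. Put $N=q^j$ and $h=2\pi l/N$, where $l$ is a power of two comparable to $N^{1-1/K}$. Then $N$ is comparable to $h^{-K}$, and $\alpha_j=\alpha_0+h/q$ is admissible with period $qN$.

The $N$ points $kh$ are equally spaced in $\mathbb T$, and $\Phi[y_K]$ is bounded and holomorphic on a fixed strip. So the sum in (10) equals $N\langle\Phi[y_K]\rangle+o(1)$. This proves part 1 with $t_j=\exp(N\langle\Phi[y_K]\rangle)$.

For a character $\nu\notin\Lambda$, let $i<K$ be the first index for which $\nu(\psi_i)$ is not constant. Then, in $C^2(\mathcal N)$,

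$$N\nu\langle\Phi[y_K]\rangle=\text{const}+Nh^i\big(\nu(\psi_i)+O(h)\big),\qquad Nh^i\to\infty.$$

The gradient of $\nu(\psi_i)$ is nonzero almost everywhere. Integration by parts away from its zeros shows that the mean over $\mathcal N$ of the character $\nu$ evaluated at $t_j$ tends to zero.

Pass to a subsequence along which the distributions of $t_j$ converge weakly. The Fourier coefficients of the limit are supported in $\Lambda$, so the limit is $T_\Lambda$-invariant. Its support contains a coset $\exp\mathfrak c$ of $T_\Lambda$. This proves part 2, and $\dim\mathfrak c\ge m_0$ by Lemma 6.

Suppose that $m_0=m-1$. For even $r$, consider the class function $\prod_i\sin\varphi_i$, which is proportional to the Pfaffian of $X-X^\top$. For odd $r$, consider the spin character $\prod_i2\cos(\varphi_i/2)$. By (2) and (6), respectively, this function takes opposite values at $\tilde W_{q_j}(0)$ and $\tilde W_{q_j}(\pi)$. By parts 1 and 2, it vanishes on $\mathfrak c$. One of its factors then vanishes identically on $\mathfrak c$, which proves part 3. ∎

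### 3.4 Proof of Theorem 3

The parameters $(\alpha,\xi)$ are part of a local coordinate system on $\mathcal S_r$. The other coordinates are the pair of dominant subspaces and the remaining blocks of the block triangular form of $A$. It therefore suffices to prove that (3) is minimal for a residual set of $(\alpha,\xi)$.

*Step 1: a semicontinuous group.* Let $\mathcal O(\alpha,\xi)$ be the closure of the forward orbit of $(0,I)$, and put

$$H(\alpha,\xi)=\{g\in G\mid(0,g)\in\mathcal O(\alpha,\xi)\}.$$

The map (3) commutes with right multiplication. Hence $H(\alpha,\xi)$ is a closed subsemigroup of a compact group, and so it is a subgroup. If it equals $G$ and $\alpha/2\pi$ is irrational, then $\mathcal O=\mathbb T\times G$. In that case every orbit closure contains a right translate of $\mathcal O$, and (3) is minimal.

For each set in a countable base of $\mathbb T\times G$, the parameters for which $\mathcal O$ meets that set form an open set. Remove the boundaries of these open sets, and remove all parameters with $\alpha/2\pi$ rational. What remains is residual. Fix a parameter $(\alpha_*,\xi_*)$ in it, and put $H=H(\alpha_*,\xi_*)$. By construction and compactness, the following holds.

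(∗) For each $\varepsilon>0$, all groups $H(\alpha,\xi)$ with $(\alpha,\xi)$ near $(\alpha_*,\xi_*)$ lie in the $\varepsilon$-neighborhood of $H$.

We must show that $H=G$. For admissible $\alpha$ we have $W_q(0)\in H(\alpha,\xi)$. By Lemma 4(1) and (∗), $H$ contains a maximal torus. This settles $r=2$, so assume $r\ge3$.

*Step 2: exchanges of eigenvectors belong to $H$.* Let $H^0$ be the identity component of the preimage of $H$ in $\tilde G$, and put

$$\mathcal K=\{gT\in\tilde G/T\mid gTg^{-1}\subset H^0\}.$$

Maximal tori of $H^0$ are conjugate, so $\mathcal K$ is a finite union of compact $H^0$-orbits. Give $\tilde G/T$ the metric induced by a bi-invariant metric, and choose $\delta>0$ such that distinct orbits in $\mathcal K$ are more than $4\delta$ apart.

By (∗), Lemma 4(1) and compactness, there is a ball $\mathcal B$ around $(\alpha_*,\xi_*)$ with the following property. Whenever $(\alpha,\xi)\in\mathcal B$, $\alpha$ is admissible with period $q$, and $W_q(0)$ is regular,

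$$\operatorname{dist}\big(\kappa(\tilde W_q(0;\alpha,\xi)),\,\mathcal K\big)<\delta.\tag{11}$$

Take a good $(\alpha_0,\xi_0)\in\mathcal B$. By (11), we can choose $\mathcal N$ so small that $b(0,\xi)T$ stays within $\delta$ of a single point $g_0T\in\mathcal K$. Apply Lemma 7, with $j$ so large that $\{\alpha_j\}\times\mathcal N\subset\mathcal B$.

By Lemma 4(2), the set of $\xi\in\mathcal N$ for which $W_{q_j}(0;\alpha_j,\xi)$ is regular is connected. By (11), its image under $\xi\mapsto\kappa(\tilde W_{q_j}(0;\alpha_j,\xi))$ stays within $\delta$ of one $H^0$-orbit.

Let $\varphi\in\mathfrak c$ lie on no wall. Let $w(\varphi)$ be the element of the Weyl group with $e^\varphi\in w(\varphi)\,e^{\mathfrak A}\,w(\varphi)^{-1}$. By Lemma 7, for large $j$ the image just considered comes within $2\delta$ of $g_0w(\varphi)T\in\mathcal K$. Hence all the points $g_0w(\varphi)T$ lie in the same $H^0$-orbit. Let $\mathscr W_H$ be the Weyl group of $g_0^{-1}H^0g_0$ with respect to $T$. We have shown that

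$$w(\varphi')\,w(\varphi)^{-1}\in\mathscr W_H\quad\text{for all }\varphi,\varphi'\in\mathfrak c\text{ on no wall}.\tag{12}$$

*Step 3: these exchanges force $H=G$.* Crossing a single wall of a root $\beta$ multiplies $w(\varphi)$ on the left by the reflection $s_\beta$. Moreover, $s_\beta\in\mathscr W_H$ only if $\beta$ is a root of $g_0^{-1}H^0g_0$, which we call an $H$-root. If $\mathfrak c=\mathfrak t$, then (12) shows that every root is an $H$-root, so $H=G$.

Now let $\mathfrak c=\{\varphi_m=\varphi^0\}$ and $m\ge2$. Within $\mathfrak c$, a wall of any root not involving $\varphi_m$ can be crossed alone. All these roots are therefore $H$-roots.

For $i<m$, crossing $\varphi_i=\varphi^0$ at a generic point of $\mathfrak c$ crosses exactly two walls, those of $\varphi_i-\varphi_m$ and $\varphi_i+\varphi_m$. Thus $\mathscr W_H$ contains the map that changes the signs of $\varphi_i$ and $\varphi_m$. In a finite reflection group, the pointwise stabilizer of a subspace is generated by the reflections it contains (Humphreys, 1990, §1.12). Hence the span of $\varphi_i$ and $\varphi_m$ contains two independent $H$-roots.

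For even $r$, these are $\varphi_i\pm\varphi_m$ up to sign. For odd $r$, the root $\varphi_i$ is already an $H$-root. Together with any independent root in this span, it generates all the others through Lie brackets of root spaces. In both cases every root is an $H$-root, and $H=G$.

*Step 4: the remaining case $r=3$, $\rho<0$.* Take a good $(\alpha_0,\xi_0)$ close to $(\alpha_*,\xi_*)$. Write $\tilde W_q(\theta;\alpha_0,\xi)$ as a unit quaternion $\cos\vartheta+\mathbf n(\theta)\sin\vartheta$, with $0<\vartheta(\theta)<\pi$ and $\mathbf n(\theta)$ a unit vector. Since $q$ is odd, (6) gives $\mathbf n(\pi)=J\mathbf n(0)$.

Apply (10) with $K=1$, $N=q^j$ and $h=\pi/N$. Put $\alpha'=\alpha_0+h/q$ and $X=-JW_{qN}(0;\alpha',\xi)\in G$. Then

$$X\mathbf n(0)=-J\mathbf n(\pi)+o(1)=-\mathbf n(0)+o(1).$$

So the axis of $X$ is asymptotically perpendicular to $\mathbf n(0)$. Since $qN\alpha'\equiv\pi\pmod{2\pi}$, (2) gives $X^2=W_{2qN}(0)\in H(\alpha',\xi)$.

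Lemma 4(1) applies to $\alpha'$ with $\ell=qN$. For almost every $\xi\in\mathcal N$, the group $H(\alpha',\xi)$ thus contains all rotations about the axis of $X$, and $H(\alpha_0,\xi)$ contains all rotations about $\mathbf n(0)$. By (∗) and compactness, $H$ contains all rotations about two perpendicular axes. These generate $\mathrm{SO}(3)$. ∎

**Remark 8.** Theorem 3 concerns Baire category, and "residual" cannot in general be replaced by "almost every". For $r=2$,

$$W(\theta)=\pm R_{\chi(\theta)},\qquad\chi(\theta)=-\arctan\frac{Dv(\theta)}{M+\eta(\theta)}.$$

Here $\chi(\theta+\pi)=-\chi(\theta)$, so $\langle\chi\rangle=0$. If $\alpha/2\pi$ is Diophantine, Fourier series give an analytic $g$ with $\chi=\tau_\alpha g-g$. Each orbit closure then consists of one or two closed curves. For $r=2$, the limit set is therefore one-dimensional for almost every $A\in\mathcal S_2$, and it is the whole two-dimensional torus for a residual set of $A$.

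## 4. Applications to Control Problems

Consider the system $x[k+1]=Ax[k]+Bu[k]$, $y[k]=Cx[k]$, with $p$ outputs. Write $B_U=U^\top B$ and $C_U=CU$. Throughout this section, $A\in\mathcal S_r^*$ and $U[0]\in\mathcal V[A]$.

### 4.1 Reduced Models

By Theorem 3, the accumulation points of the projected model $(A_{U[k]},B_{U[k]},C_{U[k]})$ are exactly the triples

$$\big(Q^\top A_{E(\theta)}Q,\ Q^\top B_{E(\theta)},\ C_{E(\theta)}Q\big),\qquad\theta\in\mathbb T,\quad Q\in\mathrm O(r).$$

Every unit vector of $\operatorname{im}Y$ lies in some $\operatorname{im}E(\theta)$. So each column of $U[k]$ accumulates on the whole unit sphere of $\operatorname{im}Y$. Each diagonal entry of $A_{U[k]}$ accordingly accumulates on the whole interval between the extreme eigenvalues of $(A_Y+A_Y^\top)/2$.

### 4.2 Pole Assignment with Scheduled Gains

Tsuzuki and Ohki (2025a, Section 4.3) compute a gain $L[k]$ at every step to assign the eigenvalues of $A_{U[k]}-L[k]C_{U[k]}$. For a constant plant, one might hope to replace this computation by a schedule prepared in advance. With a gap this is possible, because along $U[k]=U[0]Q^k$ the gain $Q^{-k}L[0]$ keeps the eigenvalues fixed.

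That schedule is *almost periodic*, meaning that it has the form $L[k]=f(k\omega)$ for a continuous function $f$ on a compact metrizable abelian group containing $\omega$. Without a gap, no schedule of this kind works.

**Proposition 9.** *Let $r\ge3$. Then $U[k]$ is not asymptotic to any almost periodic sequence. If $p\le r-2$ and $L[k]\in\mathbb R^{r\times p}$ is almost periodic, then each of $\lambda_1[A],\dots,\lambda_{r-1}[A]$ is a subsequential limit of eigenvalues of $A_{U[k]}-L[k]C_{U[k]}$.*

*Proof.* Let $\bar U[0]=E(\theta_0)Q_0$, with $Q_0\in G$, be given by Lemma 2. Let $f(k\omega)$ be any almost periodic sequence. Consider the limits of $(k\omega,W_k(\theta_0))$ along sequences $k\to\infty$ with $k\alpha\to0$ in $\mathbb T$. Since $W_{k+k'}(\theta_0)=W_{k'}(\theta_0+k\alpha)W_k(\theta_0)$, they form a closed subsemigroup of a compact group, and hence a subgroup.

By Theorem 3, this subgroup projects onto $G$. Since $G$ is its own commutator subgroup, it contains $\{0\}\times G$. Thus, for every $Q\in G$, there are $k_j\to\infty$ with

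$$U[k_j]\to E(\theta_0)Q,\qquad f(k_j\omega)\to f(0).$$

This proves the first claim.

Now let $f(k\omega)=L[k]$. Along $k_j$, the matrix $A_{U[k]}-L[k]C_{U[k]}$ tends to

$$Q^\top\big(A_{E(\theta_0)}-QL[0]C_{E(\theta_0)}\big)Q.$$

The matrix $A_{E(\theta_0)}$ is block triangular with leading block $M$. It therefore has a left eigenvector $x^\dagger$ for each $\lambda_i[A]$ with $i<r$. Since $p\le r-2$, we can choose $Q$ so that the columns of $QL[0]$ are orthogonal to $\operatorname{Re}x$ and $\operatorname{Im}x$. Then $\lambda_i[A]$ is an eigenvalue of the limit. ∎

Proposition 9 concerns the instantaneous eigenvalues used in this design, which do not by themselves decide the stability of a time-varying loop. The obstruction comes from the polar normalization. Suppose that $p=1$ and that $(A_{E(\theta)},C_{E(\theta)})$ is observable for all $\theta$. In the basis $E(\theta_0+k\alpha)$, Ackermann's formula then gives an almost periodic gain that assigns all the poles.

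## 5. Conclusion

We determined the limit sets of the NPM for Baire-generic matrices whose rank-$r$ gap is removed by a conjugate pair. The iterates accumulate at every orthonormal basis over the limiting circle of subspaces. For $r\ge3$, this rules out both almost periodic motion and almost periodic pole assignment with a single output.

Three questions are not settled here: the Lebesgue measure of the set of matrices with minimal dynamics when $r\ge3$, whether the dense trajectories are generically equidistributed, and how the stationary variant of the NPM in Tsuzuki and Ohki (2025a) behaves without a gap.
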